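# Coercivity Conditions and Stochastic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We perturb the flow of a maximal monotone operator on $\mathbb R^n$, whose domain has interior points, by a standard Brownian motion. We prove that a stationary law exists if and only if the operator satisfies Crouzeix's coercivity condition and has no purely rotational component. The stationary law need not be log-concave. Nevertheless, its (lower semicontinuous) isoperimetric profile is always concave. Consequently, convergence to equilibrium is exponential whenever an equilibrium exists, and the isoperimetric estimates of Kannan–Lovász–Simonovits and E. Milman hold, with universal constants, for operators without a potential.

**Key words:** Stochastic variational inequalities, coercivity, monotonicity, ergodicity, isoperimetry.

# 1 Introduction

Coercivity entered the theory of variational inequalities as a sufficient condition for existence. Crouzeix [12], and then Daniilidis and Hadjisavvas [14], showed that it is exactly what makes the solution set of a pseudomonotone problem non-empty and bounded. The same question arises for the stochastic variational inequality

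$$dX_t\in -A(X_t)\,dt+dW_t, \tag{SVI}$$

where $A$ is maximal monotone and $W$ is a Brownian motion. Here the role of a solution is played by a stationary law. Ergodicity is usually obtained from a sufficient condition which forces the drift to point inwards at a prescribed rate; see [2], [11], [20], which also allow data not considered here. Such conditions already fail for the primal-dual operator of a linear program with equality constraints.

In this article we determine when (SVI) has a stationary law, for every maximal monotone operator on $\mathbb R^n$ whose domain has interior points. The answer is Crouzeix's condition together with the absence of a pure rotation (Theorem 4). The second requirement is automatic if the domain contains no plane.

We then show that no stronger coercivity is needed for exponential convergence. If $A=\partial f$, the stationary law is proportional to $e^{-2f}$, hence log-concave. Its spectral gap was estimated by Kannan, Lovász and Simonovits [15] and by Bobkov [5]. E. Milman [17] determined it up to universal constants, using the concavity of the isoperimetric profile, which is classically derived from the regularity and second variation of isoperimetric minimizers (see [17], [22]). Ledoux [16] recovered part of this theory by semigroup methods. Drifts which are not gradients were studied in [9], and Poincaré inequalities for their stationary laws are known under assumptions such as strong monotonicity, or strong monotonicity at infinity with large noise [18].

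For a general monotone operator the stationary law has no explicit form, and its density may fail even to be quasiconcave. We prove that its isoperimetric profile is concave all the same (Theorem 9). This extends Milman's equivalence to such laws and gives an explicit rate of convergence (Theorem 10). To our knowledge these results are new for operators which are not subdifferentials. They do not extend to pseudomonotone operators (Remark 12).

# 2 Stationary laws and coercivity conditions

Throughout, $A$ is a maximal monotone operator on $\mathbb R^n$ whose domain has non-empty interior. The closure $K$ of the domain is convex. We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean product and norm, and we set $S=A^{-1}(0)$ and $K_R=\{x\in K:|x|\le R\}$.

The main example, which we call the *variational case*, is $A=T+N_K$. Here $N_K$ is the normal cone, and $T$ is monotone and upper hemicontinuous on $K$, with non-empty compact convex values. Applying [14, Corollary 9] to the operators $x\mapsto x+T(x)-z$ shows that $\mathrm{Id}+A$ is onto, so $A$ is maximal. In this case $S$ is the solution set of the variational inequality for $T$ on $K$.

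We use the following results of Cépa [10]. For each continuous $w:[0,\infty)\to\mathbb R^n$ with $w(0)\in K$ there is a unique pair $(x,k)$ of continuous paths such that $x=w-k$ stays in $K$, $k$ has locally bounded variation, $k(0)=0$, and

$$(x-y,\;dk-y^*dt)\ge0 \tag{1}$$

as a measure, for all continuous paths $(y,y^*)$ in the graph of $A$. The path $x$ depends continuously on $w$ for uniform convergence on bounded intervals. Any two such pairs satisfy

$$(x-x',\;dk-dk')\ge0. \tag{2}$$

The solution $X^x$ of (SVI) starting at $x\in K$ corresponds to $w=x+W$, with $W$ a standard Brownian motion. It is a Markov process, whose transition kernels we denote by $P_t$. A *stationary law* is a probability measure $\mu$ on $K$ with $\mu P_t=\mu$ for all $t$. The constant input $w=x$ gives the deterministic flow $U_tx$.

**Proposition 1** *(i) If $w-w'$ is absolutely continuous with derivative $g$, then*
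$$|x(t)-x'(t)|\le|x(0)-x'(0)|+\int_0^t|g|\,ds.$$
*In particular $U_t$ is nonexpansive and $P_t$ is Feller.*

*(ii) For $x,y\in K$ we have $E|X_t^x-U_ty|^2\le|x-y|^2+nt$.*

*(iii) If $B$ is a skew-symmetric matrix and $t>0$, then $\frac1t\big(k(t)-\int_0^tBx\,ds\big)$ belongs to the closure of the range of $A-B$.*

**Proof:** By (2) we have $d|x-x'|^2\le2|x-x'|\,|g|\,ds$, which gives (i). Part (ii) follows from Itô's formula, (2), localization and Fatou's lemma.

For (iii) we use an argument of Brezis and Haraux [8]. Call the vector in question $p$, and let $\bar x$ be the average of $x$ over $[0,t]$. For $y^*\in(A-B)(y)$, integrate (1) with the constant pair $(y,y^*+By)$. Since $B$ is skew, we obtain $(\bar x-y,p-y^*)\ge-c$, with $c$ independent of $y$ and $y^*$. The operator $A-B$ is maximal monotone. By Minty's theorem, for every $\lambda>0$ we can therefore choose $y,y^*$ with $y^*+\lambda(y-\bar x)=p$. Then $|p-y^*|^2\le c\lambda$, and we let $\lambda\to0$. ■

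We shall compare three conditions. The first is Crouzeix's, the second excludes rotations, and the third is a dynamic form of coercivity.

- **(CR)** There is no $d\ne0$ such that $(x^*,d)\le0$ for all $x^*$ in the range of $A$.
- **(NR)** There is no skew-symmetric $B\neq0$ such that $B(x^*-Bx)$ is constant on the graph of $A$.
- **(CD)** There are $x_0\in K$ and $R,\tau>0$ such that $|U_\tau y-x_0|\le R/2$ for all $y\in K$ with $|y-x_0|\le R$.

**Remark 2** *The range of $A$ is nearly convex, so (CR) says that $0$ is interior to it. Equivalently, $S$ is non-empty and bounded [21, Chapter 12]. In the variational case (CR) reads $K_\infty\cap T(K)^o=\{0\}$, with $K_\infty$ the recession cone and $T(K)^o$ the polar cone. By [14, Corollary 9] it is then equivalent to each of*

$$\exists R>0,\ \forall x\in K\setminus K_R,\ \forall x^*\in T(x),\ \exists y\in K_R:\ (x^*,x-y)>0, \tag{C1}$$

$$\exists R>0,\ \forall x\in K\setminus K_R,\ \exists y\in K_R,\ \forall x^*\in T(x):\ (x^*,x-y)>0, \tag{C2}$$

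$$\exists R>0,\ \forall x\in K\setminus K_R,\ \exists y\in K_R,\ \exists y^*\in T(y):\ (y^*,x-y)>0. \tag{C3}$$

**Remark 3** *Suppose that $B$ violates (NR), and let $v$ be in the range of $B$. For two points of the graph, $x^*-y^*-B(x-y)$ is orthogonal to $v$. Hence*
$$(x+v-y,\;x^*+Bv-y^*)=(x-y,\;x^*-y^*)\ge0.$$
*By maximality, the graph is invariant under translation by $(v,Bv)$. Thus (NR) holds if $K$ contains no two-dimensional plane, if $A$ is strictly monotone, or if $A$ is a subdifferential. The rotation by a right angle in $\mathbb R^2$ satisfies (CR) but not (NR).*

**Theorem 4** *The following are equivalent:*

*(a) (SVI) has a stationary law;*

*(b) (CR) and (NR) hold;*

*(c) (CD) holds.*

**Proof:** (a) ⇒ (b). Let $X$ be a stationary solution. The family of random variables $|X_t|+|X_0|$, $t\geq0$, is then tight.

If $d$ violates (CR), Proposition 1(iii) with $B=0$ gives $(k(t),d)\le0$. Hence $(X_t-X_0,d)\ge(W_t,d)$, which contradicts tightness.

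Suppose that $B$ violates (NR). Since $B$ and $B^2$ have the same range, we may translate the origin so that $B(x^*-Bx)=0$ on the graph. By Proposition 1(iii), $Bk(t)=\int_0^tB^2X_s\,ds$. Thus $Y=BX$ satisfies $dY=-BY\,dt+B\,dW$, and

$$e^{tB}Y_t-Y_0=\int_0^te^{sB}B\,dW_s .$$

The left side is tight, because $e^{tB}$ is orthogonal. The right side is Gaussian with covariance $tBB^{T}$, a contradiction.

(b) ⇒ (c). By Remark 2 we may assume that $0\in S$, so $U_t0=0$. We first isolate the part of $K$ on which the flow is isometric, an idea going back to Dafermos and Slemrod [13].

By the Arzelà–Ascoli theorem there are times $t_j$, with $s_j=t_{j+1}-t_j\to\infty$, such that $U_{t_j}$ converges locally uniformly to a map $\Psi$. A subsequence of $U_{s_j}$ converges to a nonexpansive map $\Pi:K\to K$. The set $\Omega$ of fixed points of $\Pi$ is closed and convex, and contains $0$. It also contains $\Psi(K)$, because

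$$|U_{s_j}\Psi x-\Psi x|\le|\Psi x-U_{t_j}x|+|U_{t_{j+1}}x-\Psi x|\to0 .$$

If $\Omega$ is bounded, then (CD) holds with $x_0=0$, any $R>2\max_\Omega|x|$, and $\tau=t_j$ for large $j$. We show that $\Omega$ cannot be unbounded.

Each $U_t$ commutes with $\Pi$, so it maps $\Omega$ into itself. For $x,y\in\Omega$, the function $|U_tx-U_ty|$ is nonincreasing with limit $|x-y|$, hence constant. Therefore $U_t$ preserves inner products on $\Omega$ and extends to a linear isometry of its span. These isometries form a continuous semigroup. So $U_t=e^{-tB}$ on $\Omega$ for a skew-symmetric $B$, which we take to vanish on $\Omega^\perp$. Applying (1) at time $0$ to these trajectories gives

$$(y^*-By,\;x)\le(y^*,y)\qquad\text{for all }x\in\Omega,\ y^*\in A(y). \tag{3}$$

If $\Omega$ is unbounded, it contains a ray $\mathbb R_+d$ with $d\neq0$, and hence all the rays $\mathbb R_+e^{-tB}d$, $t\ge0$. By (3), for each $y^*\in A(y)$,

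$$g(t):=(y^*-By,\;e^{-tB}d)\le0\qquad(t\ge0).$$

The function $g$ is a finite sum of sinusoids and a constant. Its mean value is $(y^*,\bar d)$, where $\bar d$ is the projection of $d$ on $\ker B$. Hence $\bar d=0$ by (CR). Now $g$ is bounded, nonpositive and of mean zero. So $g^2$ has mean zero, and $g\equiv0$.

Thus $y^*-By$ is always orthogonal to the $B$-invariant subspace $L=\operatorname{span}\{e^{-tB}d:t\ge0\}$. Let $B_0$ equal $B$ on $L$ and $0$ on $L^\perp$. Then $B_0$ is skew-symmetric, $B_0d\ne0$, and $B_0(y^*-B_0y)=0$ on the graph. This contradicts (NR).

(c) ⇒ (a). Assume that $x_0=0$. As in the proof of [14, Theorem 5], we compare a distant point with a point of the segment joining it to $x_0$. For $x\in K$ put $y=x$ if $|x|\le R$, and $y=Rx/|x|$ otherwise. Let $r=|x-y|$. By Proposition 1(ii),

$$(E|X_\tau^x|^2)^{1/2}\le R/2+(r^2+n\tau)^{1/2}.$$

In both cases $(r+R/2)^2\le|x|^2-R|x|+R^2/2$. Therefore

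$$E|X_\tau^x|^2\le(r+R/2)^2+R\sqrt{n\tau}+n\tau\le|x|^2-R|x|+R^2+2n\tau .$$

Summing along the times $j\tau$, we get $\frac1N\sum_{j<N}E|X^0_{j\tau}|\le R+2n\tau/R$. So the averages of the corresponding laws are tight. By the Feller property, any limit point $\nu$ satisfies $\nu P_\tau=\nu$, and

$$\int|x-x_0|\,d\nu\le R+2n\tau/R. \tag{4}$$

The measure $\frac1\tau\int_0^\tau\nu P_s\,ds$ is a stationary law. ■

**Remark 5** *Theorem 4 remains true if $dW$ is replaced by $\sigma(X)\,dW$, where $\sigma$ is bounded and Lipschitz and $\sigma\sigma^T$ is uniformly positive definite. Solutions exist by [10], and the Feller property follows from (2) and Gronwall's lemma. In Proposition 1(ii) only the constant $n$ changes. In (a) ⇒ (b) the Gaussian processes are replaced by martingales having a component whose bracket lies between two positive multiples of $t$. By comparison of its second and fourth moments, this component exceeds a fixed positive multiple of $\sqrt t$ with probability bounded away from zero.*

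**Example 6** Consider the linear program $\min\{(c,x):Qx=b,\ x\ge0\}$ with $m\geq1$ equations. Its primal-dual operator is $T(x,y)=(c-Q^Ty,\ Qx-b)$ on $K=\mathbb R^p_+\times\mathbb R^m$. For any $z_0\in K$, the function $(T(z),z-z_0)$ is affine on $z_0+\{0\}\times\mathbb R^m$ and vanishes at $z_0$. It is therefore not even positive outside a bounded set.

However, (NR) holds. By Remark 3, a matrix $B$ violating it would have its range in $\{0\}\times\mathbb R^m$, and would send each $(0,\eta)$ in this range to $(-Q^T\eta,0)$. This forces $B^2=0$, hence $B=0$. So a stationary law exists exactly when the primal and dual optimal sets are non-empty and bounded.

# 3 Isoperimetry and the rate of convergence

In this section the noise is the standard Brownian motion of (SVI). We first show that the theory of log-concave measures does not apply directly, even to smooth, strongly monotone operators.

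**Example 7** Identify $\mathbb R^2$ with $\mathbb C$. Let $\chi_0$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$, and put $\chi(z)=\chi_0(\varepsilon\log(|z|/\varepsilon))$. Define

$$\rho=e^{-|z|^2}+2\chi\operatorname{Re}z^2,\qquad\zeta=2\chi\operatorname{Im}z^2,\qquad T=-\frac{\nabla\rho+i\nabla\zeta}{2\rho}=\frac{ze^{-|z|^2}-z^2\nabla\chi}{\rho}.$$

The functions $z^2\chi$ and $z^2\nabla\chi$ vanish for $|z|\ge\varepsilon$ and are $O(\varepsilon)$ in $C^1$. So for small $\varepsilon$ we have $\rho>0$, and the Jacobian of $T$ is $\mathrm{Id}+O(\varepsilon)$. Moreover $\operatorname{div}(\frac12\nabla\rho+\rho T)=0$, so $\rho$ is a multiple of a stationary density. Near the origin $\rho=1+x_1^2-3x_2^2+O(|z|^4)$, and therefore $\rho$ is not quasiconcave.

For a Borel set $C\subseteq K$ let $C^r=\{x\in K:\operatorname{dist}(x,C)<r\}$. Given a probability measure $\mu$ on $K$, we define the boundary measure and the isoperimetric profile by

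$$\mu^+(C)=\liminf_{r\downarrow0}\frac{\mu(C^r)-\mu(C)}r,\qquad I(a)=\lim_{\varepsilon\downarrow0}\ \inf\{\mu^+(C):|\mu(C)-a|<\varepsilon\}.$$

Thus $I$ is the largest lower semicontinuous function on $(0,1)$ such that $\mu^+(C)\ge I(\mu(C))$. We denote by $\Phi$ and $\varphi$ the standard normal distribution function and density, and by $G$ a standard normal variable.

For smooth diffusions the inequalities of the next lemma are known [3], [4]. We derive them for (SVI). The coupling in the proof is that of Arnaudon, Thalmaier and Wang [1], which was applied to multivalued equations in [19].

**Lemma 8** *Let $x,y\in K$, $t,r>0$ and $\theta=|x-y|/\sqrt t$. For every Borel set $C\subseteq K$ and every bounded Borel function $f$:*

*(i) $P_t(x,C^r)\ge\Phi\big(\Phi^{-1}(P_t(x,C))+r/\sqrt t\big)$;*

*(ii) $P_t(y,C)\le\Phi\big(\Phi^{-1}(P_t(x,C))+\theta\big)$;*

*(iii) $(P_tf(y))^2\le e^{\theta^2}P_tf^2(x)$;*

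*(iv) $(P_tf(y)-P_tf(x))^2\le(e^{\theta^2}-1)\big(P_tf^2(x)-(P_tf(x))^2\big)$.*

**Proof:** Let $H$ be the set of paths $\int_0^\cdot g\,ds$ with $\int_0^t|g|^2ds\le1$. Borell's inequality [7] states that if a Borel set $\mathcal E$ of paths on $[0,t]$ has Wiener measure $p$, then $\mathcal E+sH$ has inner measure at least $\Phi(\Phi^{-1}(p)+s)$. Take $\mathcal E=\{X_t^x\in C\}$. By Proposition 1(i), $\mathcal E+sH\subseteq\{X_t^x\in C^r\}$ whenever $s\sqrt t<r$. This proves (i).

For the other parts we may assume that $x\ne y$. Put $c=|x-y|/t$, fix $\varepsilon>0$, and let $b(z)=cz/\max(|z|,\varepsilon)$. Write $X=X^x$. Let $Y$ be the path in $K$ corresponding to the input

$$y+W+\int_0^\cdot b(X_s-Y_s)\,ds.$$

Since $b$ is Lipschitz, Proposition 1(i) and Picard iteration give an adapted solution of this equation. By (2),

$$d|X-Y|^2\le-2\,(X-Y,\;b(X-Y))\,ds .$$

So $|X-Y|$ never increases, and it decreases at rate at least $c$ while it exceeds $\varepsilon$. Hence $|X_t-Y_t|\le\varepsilon$.

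Adjoin an independent coordinate to $W$ to obtain a Brownian motion $\widetilde W$ in $\mathbb R^{n+1}$. Adjoin a nonnegative coordinate to $b(X_s-Y_s)$ to obtain a vector $\beta_s$ of length exactly $c$. By Lévy's theorem, $G=-\theta^{-1}\int_0^t(\beta_s,d\widetilde W_s)$ is standard normal. Put $Z=e^{\theta G-\theta^2/2}$. By Girsanov's theorem, $Y_t$ has law $P_t(y,\cdot)$ under the probability with density $Z$. For bounded Lipschitz $f$ it follows that

$$\big|P_tf(y)-E[Zf(X_t)]\big|\le\varepsilon\operatorname{Lip}(f). \tag{5}$$

Suppose that $0\le f\le1$ and $p=P_tf(x)$. Since $Z$ is increasing in $G$,

$$E[Zf(X_t)]\le E\big[Z\,1_{\{G>-\Phi^{-1}(p)\}}\big]=\Phi(\Phi^{-1}(p)+\theta).$$

Letting $\varepsilon\to0$ in (5) gives (ii) with $f$ in place of $1_C$. Since $EZ=1$ and $EZ^2=e^{\theta^2}$, the Cauchy–Schwarz inequality gives (iii) and (iv) in the same way. We pass to Borel functions by approximation in $L^2(P_t(x,\cdot)+P_t(y,\cdot))$. ■

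We now prove the central result. The idea is that, by Lemma 8, a lower bound $\psi$ for the profile remains a lower bound when it evolves by $\partial_t\psi=\frac12\psi^2\psi''$. A strictly convex function can therefore never touch the profile from below.

**Theorem 9** *The isoperimetric profile of a stationary law $\mu$ of (SVI) is positive, finite and concave on $(0,1)$.*

**Proof:** *Step 1: reduction to one dimension.* Let $C$ be a Borel set with $a=\mu(C)\in(0,1)$, and let $t>0$. The function $f=P_t1_C$ has $\mu$-mean $a$. By Lemma 8(ii) it takes its values in $(0,1)$, and $u=\sqrt t\,\Phi^{-1}(f)$ is $1$-Lipschitz. Put $M(s)=\mu\{u>-s\}$. Stationarity and Lemma 8(i) give

$$\mu(C^r)\ge\int\Phi\Big(\frac{u+r}{\sqrt t}\Big)d\mu=E\,M(r+\sqrt t\,G).$$

At $r=0$ the right side equals $a$. Differentiating there, we obtain

$$a=E\,M(\sqrt t\,G),\qquad\mu^+(C)\ge\frac1{\sqrt t}\int\varphi\Big(\frac u{\sqrt t}\Big)d\mu=\frac1{\sqrt t}\,E\big[G\,M(\sqrt t\,G)\big]. \tag{6}$$

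The function $M$ is nondecreasing, and $\{u>-s\}^r\subseteq\{u>-s-r\}$. Hence

$$M'(s)\ge I(M(s))\quad\text{for almost every $s$ with }0<M(s)<1. \tag{7}$$

*Step 2: positivity.* Put $\lambda=(2\pi t)^{-1/2}$, so that $f$ is $\lambda$-Lipschitz. Since $\varphi\circ\Phi^{-1}$ is concave, we have $\varphi\ge\sqrt{2/\pi}\,\min(\Phi,1-\Phi)$. Thus (6) yields

$$\mu^+(C)\ge2\lambda\int\min(f,1-f)\,d\mu\ge2\lambda\Big(\min(a,1-a)-\int|f-a|\,d\mu\Big). \tag{8}$$

The last integral is at most $\iint\min(1,\lambda|x-y|)\,d\mu(x)\,d\mu(y)$. This quantity is independent of $C$ and tends to $0$ as $t\to\infty$. Therefore $I>0$ on $(0,1)$.

*Step 3: a test function.* Suppose that $I:(0,1)\to(0,\infty]$ is not concave. Then there are $a_0<a_1<a_2$ and an affine function which is smaller than $I$ at $a_0,a_2$ and larger than $I$ at $a_1$. A small perturbation gives a quadratic $q$ with the same properties and $q''>0$.

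By lower semicontinuity, $I-q$ attains its minimum over $[a_0,a_2]$, necessarily at an interior point $\alpha$. After adding a constant to $q$, we have $q\le I$ near $\alpha$ and $q(\alpha)=I(\alpha)>0$. Multiplying $q$ by a cutoff, we obtain $\psi\in C^\infty(\mathbb R)$ and an interval $J=(b,b')\ni\alpha$ with closure in $(0,1)$ such that

$$0<\psi\le I\ \text{on }J,\qquad\psi=0\ \text{off }J,\qquad\psi(\alpha)=I(\alpha),\qquad\psi''(\alpha)>0 .$$

Let $F$ solve $F'=\psi(F)$, $F(0)=\alpha$. It is an increasing diffeomorphism of $\mathbb R$ onto $J$, with bounded derivatives of all orders. The same is true of $F_t(v)=E\,F(v+\sqrt t\,G)$. Define the continuous function $\psi_t=F_t'\circ F_t^{-1}$ on $J$.

*Step 4: comparison.* We claim that $I\ge\psi_t$ on $J$ for every $t>0$. Let $C$ have measure $a\in J$, and take $M$ as in Step 1. Put $v=F_t^{-1}(a)$ and $\Delta(s)=M(s)-F(v+s)$. By (6), $E\,\Delta(\sqrt t\,G)=0$.

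If $\Delta(s)>0$ and $s'>s$, then $\Delta(s')>0$. This is clear when $M(s')\ge b'$. Otherwise $M$ maps $[s,s']$ into $J$. On this interval $F^{-1}\circ M$ is nondecreasing, and by (7) its derivative $M'/\psi(M)$ is at least $1$ almost everywhere. Hence

$$F^{-1}(M(s'))\ge F^{-1}(M(s))+s'-s>v+s'.$$

It follows that either $\Delta=0$ almost everywhere, or there is $s_0\in\mathbb R$ such that $(s-s_0)\Delta(s)\ge0$ for all $s$. Since $\Delta(\sqrt t\,G)$ has mean zero, in both cases $E[G\,\Delta(\sqrt t\,G)]\ge0$. Now (6) gives

$$\mu^+(C)\ge\frac1{\sqrt t}\,E\big[G\,F(v+\sqrt t\,G)\big]=F_t'(v)=\psi_t(a).$$

As $\psi_t$ is continuous, the claim follows.

*Step 5: conclusion.* We have $\partial_tF_t=\frac12F_t''$ up to $t=0$. Also $F''=(\psi\psi')(F)$ and $F'''=(\psi^2\psi''+\psi\psi'^2)(F)$. Implicit differentiation gives

$$\frac d{dt}\Big|_{t=0}\psi_t(\alpha)=\frac12\Big(F'''(0)-\frac{F''(0)^2}{F'(0)}\Big)=\frac12\,\psi(\alpha)^2\psi''(\alpha)>0 .$$

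So $\psi_t(\alpha)>\psi(\alpha)=I(\alpha)$ for small $t>0$, contrary to Step 4. Thus $I$ is concave.

Finally, $\mu$ is not a point mass, since otherwise $W=k$ would have bounded variation. So the distribution function of some coordinate has a finite derivative at a point where its value lies in $(0,1)$. Hence $I$ is finite at one point and, being concave and positive, at every point. ■

Concavity reduces the isoperimetric problem to sets of measure $\frac12$, for which (8) is efficient. For a stationary law $\mu$ we put

$$h=2I(\tfrac12),\qquad D=\sup\Big\{\int\Big|g-\int g\,d\mu\Big|\,d\mu:\ g\text{ is $1$-Lipschitz}\Big\}.$$

Note that $D^2$ is at most the trace of the covariance matrix of $\mu$. For a Lipschitz function $f$ on $K$ we write $|\nabla f|(x)=\limsup_{y\to x}|f(y)-f(x)|/|y-x|$.

**Theorem 10** *Let $\mu$ be a stationary law of (SVI). Then:*

*(i) $\mu^+(C)\ge h\min(\mu(C),1-\mu(C))$ for all Borel sets $C$. If $g$ is $1$-Lipschitz with median $m$, then $\mu\{|g-m|>r\}\le e^{-hr}$ for all $r\ge0$.*

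*(ii) $D$ is finite and $\dfrac1{4D}\le h\le\dfrac2D$.*

*(iii) $\operatorname{Var}_\mu f\le4h^{-2}\int|\nabla f|^2d\mu$ for bounded Lipschitz $f$, and $\operatorname{Var}_\mu(P_tf)\le e^{-h^2t/4}\operatorname{Var}_\mu f$ for bounded Borel $f$.*

*(iv) If the closed ball of centre $x\in K$ and radius $\rho>0$ has measure at least $\frac12$, then*
$$\sup_C|P_t(x,C)-\mu(C)|\le\exp\Big(\frac{h\rho}2-\frac{h^2t}8\Big)\qquad(t\ge0).$$
*In particular, the stationary law is unique.*

*(v) If (CD) holds with constants $R$ and $\tau$, then $1/h\le8(R+2n\tau/R)$.*

**Proof:** (i) Since $I$ is concave and positive, $I(a)\ge h\min(a,1-a)$. Put $N(s)=\mu\{g>s\}$. Applying the inequality to the sets $\{g\le s\}$ gives $-N'\ge hN$ almost everywhere on $[m,\infty)$. As $N$ is nonincreasing, $N(m+r)\le\frac12e^{-hr}$. The same argument applies to $-g$.

(ii) By (i), $\int|g-m|\,d\mu\le1/h$, so $D\le2/h$. The last integral in (8) is at most $\lambda D$. Hence $I(\frac12)\ge2\lambda(\frac12-\lambda D)$ for every $\lambda>0$, and we choose $\lambda=1/(4D)$.

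(iii) The first assertion is Cheeger's inequality, which follows from (i) on any metric probability space [6]. If $f$ is bounded and Borel, Lemma 8(iv) shows that $P_tf$ is Lipschitz and that $t|\nabla P_tf|^2\le P_tf^2-(P_tf)^2$. Integrating and using stationarity, we get

$$\frac{h^2t}4\operatorname{Var}_\mu(P_tf)\le\operatorname{Var}_\mu f-\operatorname{Var}_\mu(P_tf).$$

We apply this $j$ times with time step $t/j$ and let $j\to\infty$.

(iv) Put $s=2\rho/h$. For $t<s$ the right side exceeds $1$, so let $t\ge s$. By (iii), the function $g=P_{t-s}1_C-\mu(C)$ satisfies $\int g^2d\mu\le\frac14e^{-h^2(t-s)/4}$. By Lemma 8(iii), $(P_sg(x))^2\le e^{\rho^2/s}P_sg^2(y)$ for every $y\in K$ in the given ball. Integration over the ball yields

$$(P_t(x,C)-\mu(C))^2\le2e^{\rho^2/s}\int g^2d\mu\le e^{h\rho-h^2t/4}.$$

(v) By (iv), the $P_\tau$-invariant measure $\nu$ in (4) equals $\mu$. Hence $D\le2\int|x-x_0|\,d\mu\le2(R+2n\tau/R)$, and (ii) applies. ■

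The exponent in (iii) cannot be improved. For the constant operator $T=c>0$ on $K=\mathbb R_+$, the stationary law is exponential, $h=2c$, and the generator has spectral gap $c^2/2=h^2/8$.

We call (SVI) *exponentially ergodic* if the laws $P_t(x,\cdot)$ converge in total variation to a common limit, with an exponential rate independent of $x$. Such a limit is a stationary law. Remarks 2 and 3 and Theorems 4 and 10 now add two statements to the list of equivalences in [14, Corollary 9].

**Corollary 11** *Let $K\subseteq\mathbb R^n$ be closed and convex with non-empty interior. Let $T$ be monotone and upper hemicontinuous on $K$, with non-empty compact convex values. Suppose that $K$ contains no plane or, more generally, that $A=T+N_K$ satisfies (NR). Then the following are equivalent:*

*(a) any one of (C1), (C2), (C3), (CR) holds;*

*(b) the variational inequality has a non-empty and bounded solution set;*

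*(c) (SVI) has a stationary law;*

*(d) (SVI) is exponentially ergodic.*

*If (NR) fails, there is no stationary law.*

**Remark 12** *Monotonicity cannot be weakened to pseudomonotonicity. On $K=\mathbb R$, the operator $T(x)=\kappa x/(1+x^2)$ is pseudomonotone and satisfies (CR) for every $\kappa>0$. Its invariant measure has density $(1+x^2)^{-\kappa}$. So there is no stationary law for $\kappa\le\frac12$, while for $\kappa>\frac12$ the stationary law violates the tail estimate of Theorem 10(i) for every $h>0$.*

# References

[1] M. Arnaudon, A. Thalmaier and F.-Y. Wang, "Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below", *Bull. Sci. Math.* 130 (2006) 223-233.

[2] R. Atar, A. Budhiraja and P. Dupuis, "On positive recurrence of constrained diffusion processes", *Ann. Probab.* 29 (2001) 979-1000.

[3] D. Bakry, I. Gentil and M. Ledoux, "On Harnack inequalities and optimal transportation", *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 14 (2015) 705-727.

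[4] D. Bakry and M. Ledoux, "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator", *Invent. Math.* 123 (1996) 259-281.

[5] S. G. Bobkov, "Isoperimetric and analytic inequalities for log-concave probability measures", *Ann. Probab.* 27 (1999) 1903-1921.

[6] S. G. Bobkov and C. Houdré, "Isoperimetric constants for product probability measures", *Ann. Probab.* 25 (1997) 184-205.

[7] C. Borell, "The Brunn–Minkowski inequality in Gauss space", *Invent. Math.* 30 (1975) 207-216.

[8] H. Brezis and A. Haraux, "Image d'une somme d'opérateurs monotones et applications", *Israel J. Math.* 23 (1976) 165-186.

[9] P. Cattiaux and A. Guillin, "Semi log-concave Markov diffusions", *Séminaire de Probabilités XLVI*, Lecture Notes in Math. 2123 (2014) 231-292.

[10] E. Cépa, "Problème de Skorohod multivoque", *Ann. Probab.* 26 (1998) 500-532.

[11] E. Cépa and S. Jacquot, "Ergodicité d'inégalités variationnelles stochastiques", *Stochastics and Stochastics Reports* 63 (1998) 41-64.

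[12] J.-P. Crouzeix, "Pseudomonotone variational inequality problems: existence of solutions", *Math. Programming* 78 (1997) 305-314.

[13] C. M. Dafermos and M. Slemrod, "Asymptotic behavior of nonlinear contraction semigroups", *J. Funct. Anal.* 13 (1973) 97-106.

[14] A. Daniilidis and N. Hadjisavvas, "Coercivity conditions and variational inequalities", *Math. Programming* 86 (1999) 433-438.

[15] R. Kannan, L. Lovász and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma", *Discrete Comput. Geom.* 13 (1995) 541-559.

[16] M. Ledoux, "From concentration to isoperimetry: semigroup proofs", *Contemp. Math.* 545 (2011) 155-166.

[17] E. Milman, "On the role of convexity in isoperimetry, spectral gap and concentration", *Invent. Math.* 177 (2009) 1-43.

[18] P. Monmarché, "Wasserstein contraction and Poincaré inequalities for elliptic diffusions with high diffusivity", *Ann. H. Lebesgue* 6 (2023) 941-973.

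[19] S.-X. Ouyang, "Harnack inequalities and applications for multivalued stochastic evolution equations", *Infin. Dimens. Anal. Quantum Probab. Relat. Top.* 14 (2011) 261-278.

[20] J. Ren, J. Wu and X. Zhang, "Exponential ergodicity of non-Lipschitz multivalued stochastic differential equations", *Bull. Sci. Math.* 134 (2010) 391-404.

[21] R. T. Rockafellar and R. J-B Wets, *Variational Analysis* (Springer-Verlag, Berlin, 1998).

[22] P. Sternberg and K. Zumbrun, "On the connectivity of boundaries of sets minimizing perimeter subject to a volume constraint", *Comm. Anal. Geom.* 7 (1999) 199-220.
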